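# The Price of Stitching: Offline Reinforcement Learning from Clustered Trajectories without Bellman Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

A heterogeneous dataset lets an offline learner outperform every behaviour in it by stitching, that is, by switching between behaviours during an episode. We determine how much data this takes when the critic class is only known to contain the optimal value function. Let $C$ be the concentrability coefficient and $\mathcal F$ the critic class. Competing with the best policy that stitches $r$ times takes $\Theta(C)^r\log|\mathcal F|/\varepsilon^2$ clustered trajectories, up to logarithmic factors, when $\varepsilon$ is small and $C$ exceeds an absolute constant. The upper bound depends on neither the horizon $H$ nor the number of states, and it needs no Bellman completeness, density-ratio class or regularity of the dynamics. With independent transitions in place of trajectories, the price of each stitch rises from $\Theta(C)$ to $\Theta(CH/r)$, even if every transition carries its true cluster label. Given a model class for the behaviours, the labels are unnecessary, and the clusters need not be separated or identifiable.

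## 1 Introduction

Offline reinforcement learning (RL) datasets are often collected by several behaviour policies. Anonymous (n.d.) proposed to cluster the trajectories, decide which behaviours are credible at each state, and optimise within the resulting in-distribution set. They proved that the exact penalised Bellman operator converges to the constrained optimum. That theorem does not say whether a constrained optimum can be learned from a finite dataset, which is where extrapolation error arises.

General theory gives little encouragement. Polynomial guarantees typically require a critic class closed under the Bellman operator (Chen & Jiang, 2019), a class of density ratios (Zhan et al., 2022), or a bound on transition densities relative to the data (Xie & Jiang, 2021). Realisability of the target value function and concentrability are not sufficient by themselves (Foster et al., 2022). For policy evaluation, the cost can be exponential in the horizon even with whole trajectories (Jia et al., 2024).

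We show that, for clustered trajectories, the exponent is the number of stitches and the length of the stitched pieces costs nothing. Our main contributions are:

- **A horizon-free guarantee under realisability alone.** We give an algorithm that competes with the best $r$-stitch policy from $\tilde O((36\kappa)^r\log|\mathcal F|/(w\varepsilon^2))$ trajectories, where $w$ is the smallest cluster weight. The coverage coefficient $\kappa$ is at most the concentrability of policies that stitch once.
- **Clustering without separation.** The guarantee extends to unlabelled trajectories, with the log-size of the behaviour model class added to $\log|\mathcal F|$.
- **The price of a stitch.** Lower bounds match the base of the exponential up to an absolute constant, both for trajectories and for independent transitions. The two data models are separated superpolynomially.

## 2 Background

**Notation.** Recurring symbols are collected in Appendix A.

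**Markov Decision Process.** Episodes have steps $t=0,\dots,H-1$, and the state records the time. State and action spaces are arbitrary Borel spaces. Rewards $R_t$ are non-negative, and their sum is at most 1 from every state under every policy. The expected return of a policy $\pi$ is $J(\pi)$.

**Offline Reinforcement Learning.** There are Markov behaviour policies $\beta_0,\dots,\beta_{K-1}$ with weights $w_k\ge w>0$. A *clustered trajectory* is generated by drawing $k$ with probability $w_k$, running $\beta_k$ for one episode, and recording $k$. Its law is $\mathbb P$. The pair $X_t=(s_t,k)$ is then a Markov chain on $\mathcal X=\mathcal S\times[K]$. Until Section 4.3 we assume that the labels are observed and that the agent can execute each $\beta_k$.

**Stitched Policies.** Each state has a known set $\mathcal V(s)\subseteq[K]$ of credible behaviours, fixed before the data are drawn. An *$r$-stitch policy* chooses any behaviour at time 0. At up to $r$ later times, which may depend on the history, it replaces its current behaviour by a member of $\mathcal V(s_t)$. Let $J_r^*$ be the best return of such a policy. Because the first choice is free, we set $\mathcal V=\emptyset$ at time 0.

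**Value Functions.** For $\varphi\colon\mathcal X\to[0,1]$, define
$$(M\varphi)(s,k)=\max\{\varphi(s,l):l\in\mathcal V(s)\setminus\{k\}\},\qquad\max\emptyset=0.$$
All functions vanish at time $H$. Put $U_{-1}=0$ and, for $0\le j\le r$,
$$U_j(x)=\mathbb E\big[R_t+\max\{U_j,MU_{j-1}\}(X_{t+1})\mid X_t=x\big].\tag{1}$$
Thus $U_j(s,k)$ is the optimal value of acting with $\beta_k$ now and having $j$ stitches left. By dynamic programming, $J_r^*=\mathbb E\max_kU_r(s_0,k)$.

A *critic* is a tuple $u=(u_0,\dots,u_r)$ of functions $\mathcal X\to[0,1]$, with $u_{-1}=0$. Its greedy policy $\pi_u$ starts with $\arg\max_ku_r(s_0,k)$. With $j$ stitches left, it switches when $Mu_{j-1}>u_j$, and it switches to the behaviour attaining $Mu_{j-1}$.

**Assumption 1.** The learner has a finite class $\mathcal F$ of critics that contains $U=(U_0,\dots,U_r)$.

## 3 Motivation

Credibility at each state does not imply good coverage. Suppose that a $1/H$ fraction of the trajectories of $\beta_1$ travel together, and that at each step they meet a different $1/H$ fraction of the trajectories of $\beta_0$. Both behaviours are equally likely at every meeting. Yet one stitch can move all the mass of $\beta_0$ onto this small group, which multiplies the effect of its critic error by $H$.

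The relevant quantity is therefore the number of *distinct trajectories* that pass through a set. Accordingly, we measure a critic's error by its largest value along a trajectory:
$$\|\varphi\|_*^2=\mathbb E\max_t\varphi(X_t)^2.$$
We will show that this norm can be controlled from trajectories at a cost of $O(\sqrt\kappa)$ per stitch. Independent transitions cannot reveal whether many trajectories visit a set once or a few visit it repeatedly. Table 1 shows the consequence.

Table 1: Number of samples per time step, in units of $\log|\mathcal F|/\varepsilon^2$, for two equally weighted behaviours, concentrability $C$ and small $\varepsilon$. Constant and logarithmic factors are omitted.

| Data | Sufficient | Necessary |
|---|---|---|
| Clustered trajectories | $(36C)^r$ | $(C/96)^r$ |
| Clustered independent transitions | $H^4(2eCH/r)^r$ | $(CH/(768r))^r$ |

## 4 Proposed Method

Section 4.1 defines coverage. Section 4.2 gives the algorithm and the main theorem. Section 4.3 removes the labels.

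### 4.1 Measuring Coverage

For $E\subseteq\mathcal X$, let $\operatorname{cap}(E)=\mathbb P(X_t\in E\text{ for some }t)$. Let $E^-=\{x:M\mathbf 1_E(x)=1\}$ be the set of pairs from which one stitch leads into $E$.

**Assumption 2.** There are $\kappa\ge1$ and $\zeta\ge0$ such that $\operatorname{cap}(E^-)\le\kappa\operatorname{cap}(E)+\zeta$ for every measurable $E$.

Under a stitched policy $\pi$, let $X_t$ denote the state together with the behaviour used at time $t$. We call $\pi$ *$C$-concentrable* if $\mathbb P^\pi(X_t\in\cdot)\le C\,\mathbb P(X_t\in\cdot)$ for all $t$.

**Proposition 1.**

*(a) If every 1-stitch policy is $C$-concentrable, then Assumption 2 holds with $\kappa=C$ and $\zeta=0$.*

*(b) Let $f(\cdot\mid s)$ be the conditional law of the label given the state, and let $\hat f$ be any classifier. For $b\ge1$, let $\mathcal V(s)=\{l:\hat f(l\mid s)\ge b^{-1}\max_k\hat f(k\mid s)\}$ at positive times. Then Assumption 2 holds with*
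$$\kappa=2KbH,\qquad\zeta=2Kb\sum_t\mathbb E\operatorname{Hel}^2\big(\hat f(\cdot\mid s_t),f(\cdot\mid s_t)\big).$$

*Proof.* See Appendix B.1. □

The sets in (b) are the credible sets of Anonymous (n.d., Appendix C.1). With these sets and an accurate classifier, Assumption 2 places no restriction on the environment. Part (a) shows when the factor $H$ can be removed.

### 4.2 Testing Critics along Trajectories

Fix $j$ and two critics $u,v$. Let $\sigma$ be the first time $i>t$ with $Mv_{j-1}(X_i)>v_j(X_i)$, or $H$ if there is none. Define
$$Y^{u,v}_{j,t}=\sum_{i=t}^{\sigma-1}R_i+Mu_{j-1}(X_\sigma).$$
This return follows the logged trajectory until $v$ would switch and then bootstraps from $u$.

A *weight* is an adapted process $0=A_{-1}\le A_0\le\dots\le A_{H-1}=\bar A\le1$. For a sequence $(Z_t)$, write $\langle A,Z\rangle=\sum_t(A_t-A_{t-1})Z_t$. Each triple $(u,v,j)$ supplies two weights.

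The *record weight* locates the largest disagreement between the two critics:
$$A_t=\max_{i\le t}(u_j-v_j)_+(X_i).\tag{2}$$

Accurate values are not enough to give a good policy. A critic with uniform error $1/H$ can postpone a switch $H$ times and lose $1/H$ each time. The second weight detects this.

A *run* is a maximal interval of times $i<H$ at which $Mu_{j-1}(X_i)\le u_j(X_i)$, so that $u$ does not switch. Let $\ell_i=(Mv_{j-1}-v_j)_+(X_i)$ be the loss that $v$ attributes to not switching at time $i$. For a dataset of size $n$, put $p=\lceil\log_2n\rceil+3$. The *delay weight* is
$$A_t=\min\Big\{1,\frac{N_t}{2(p+1)}\Big\},\qquad N_t=\Big(\sum_{\text{runs }I}\Big(\sum_{i\in I,\,i\le t}\ell_i\Big)^p\Big)^{1/p}.\tag{3}$$

Let $\mathcal W_j$ contain the weights (2) and (3) for all pairs of critics in $\mathcal F$. A *test of $u$* is a pair $(\xi,A)$, where $0\le j\le r$, $A\in\mathcal W_j$, and
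$$\xi=\langle A,\,u_j(X)-Y_j^{u,u}\rangle\qquad\text{or}\qquad\xi=\langle A,\,Y_j^{u,v}-u_j(X)\rangle\ \text{ for some }v\in\mathcal F.\tag{4}$$
The first kind checks that $u$ earns the value it claims. The second checks that no other switching rule earns more. With $\hat{\mathbb E}$ the average over the dataset, the algorithm returns the greedy policy of
$$\hat u\in\arg\min_{u\in\mathcal F}\ \max_{\text{tests }(\xi,A)\text{ of }u}\hat{\mathbb E}\big[\xi-\tfrac18\bar A^2\big].\tag{5}$$
It uses no importance ratios and does not need to know $\kappa$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. Let the data be $n$ independent labelled trajectories of the MDP, drawn from a law $\mathbb Q$ with $\operatorname{Hel}^2(\mathbb Q,\mathbb P)\le\eta$. With probability at least $1-\delta$,*
$$J_r^*-J(\pi_{\hat u})\le c\log(2n)\sqrt{\frac{(36\kappa)^r}{w}\Big(\frac{\log(2(r+1)|\mathcal F|/\delta)}{n}+\eta+\zeta\Big)},\tag{6}$$
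*where $c$ is an absolute constant. The same bound holds for $|J_r^*-\mathbb E\max_k\hat u_r(s_0,k)|$.*

*Proof.* See Appendix B.3. □

For correctly clustered data, $\eta=0$. The theorem also gives a guarantee against any stitched policy that exceeds $r$ stitches with probability at most $\varepsilon$, since denying it the extra stitches costs at most $\varepsilon$.

### 4.3 Unlabelled Trajectories

Different mixtures can generate the same trajectory law while allowing different stitched policies. We therefore keep every mixture that fits the data and let the critics choose among them.

Let $\Theta$ be a finite class of models $\theta=(w_k^\theta,\beta_k^\theta)_{k\in[K]}$ that contains the true one. All weights are at least $w$, and all policies have densities with respect to a common measure. Each model has its own credible sets and its own critic class, of size at most $|\mathcal F|$. Given $2n$ unlabelled trajectories, the procedure has three stages.

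I. **Clustering.** On the first $n$ trajectories, compute the likelihood $L_\theta=\prod_\tau\sum_kw_k^\theta\prod_t\beta_k^\theta(a_t\mid s_t)$. Keep each $\theta$ with $L_\theta\ge(\delta/|\Theta|)\max_{\theta'}L_{\theta'}$.

II. **Value learning.** For each kept $\theta$, label the other $n$ trajectories by sampling from the posterior under $\theta$. Compute $\hat u^\theta$ by (5).

III. **Selection.** Choose the kept $\theta$ that maximises $\hat{\mathbb E}\max_k\hat u_r^\theta(s_0,k)$. Run its greedy policy with the behaviours $\beta^\theta_k$.

**Corollary 3.** *Suppose that Assumptions 1 and 2 hold for every model whose unlabelled trajectory law is within squared Hellinger distance $\eta=3\log(|\Theta|/\delta)/n$ of the true one. With probability at least $1-4\delta$, the returned policy satisfies (6) with $|\mathcal F||\Theta|$ in place of $|\mathcal F|$ and a larger absolute constant. Here $J_r^*$ refers to the true behaviours.*

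*Proof.* See Appendix B.4. □

## 5 Optimality

We compare two data models. In the first, the learner receives $n$ clustered trajectories. In the second, it receives $n$ tuples $(X_t,a_t,R_t,X_{t+1})$ for each $t$, all drawn independently from the corresponding marginals of $\mathbb P$.

**Theorem 4.** *Let $r,d\ge1$, $C\ge6$ and $H\ge6r$. Consider instances with the following properties:*

- *there are two known behaviours of equal weight;*
- *Assumption 1 holds with $|\mathcal F|=2^d$;*
- *every stitched policy, with any number of stitches, is $C$-concentrable;*
- *some $r$-stitch policy is optimal among all policies.*

*Suppose that a learner has expected suboptimality at most $\varepsilon$ on every such instance.*

*(a) With trajectories and $\varepsilon\le8^{-r}/256$, it needs $n\ge2^{-14}\,d\,(C/96)^r/\varepsilon^2$.*

*(b) With independent transitions and $\varepsilon\le8^{-r}r/(128H)$, it needs $n\ge2^{-14}\,d\,(CH/(768r))^r/\varepsilon^2$.*

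*Proof.* See Appendix B.5. □

No stitched policy in these instances shifts the distribution by more than $C$, so the factor $C^r$ is not caused by poor coverage.

Now take $C=6$, $d=1$, $r=\lfloor\log_2H\rfloor$ and $\varepsilon=H^{-5}$, with $H$ large. Then $\operatorname{poly}(H)$ trajectories suffice by Theorem 2, whereas $H^{\Omega(\log H)}$ independent transitions are necessary. Trajectories thus carry useful information beyond their cluster labels.

The base in (b) is also tight up to a constant.

**Proposition 5.** *Suppose that Assumptions 1 and 2 hold with $\zeta=0$, and that $1\le r\le H$. From independent transitions one can compute a policy whose suboptimality, with probability at least $1-\delta$, is at most*
$$cH^2\sqrt{\frac{(2e\kappa H/r)^r\log(2H|\mathcal F|/\delta)}{wn}}.$$

*Proof.* See Appendix B.6. □

## 6 Conclusion

Under realisability alone, each stitch multiplies the worst-case amount of data by the coverage coefficient, up to a constant. Following a behaviour for longer costs nothing, provided that values are learned from whole trajectories. A learner that has only independent labelled transitions pays a further factor of order $H/r$ per stitch.

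## References

B. Acciaio, M. Beiglböck, F. Penkner, W. Schachermayer, and J. Temme. A trajectorial interpretation of Doob's martingale inequalities. *Annals of Applied Probability*, 2013.

Anonymous. Offline reinforcement learning through trajectory clustering and lower bound penalisation. Manuscript under double-blind review, n.d.

A. Antos, C. Szepesvári, and R. Munos. Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. *Machine Learning*, 2008.

R. Carmona and M. Ludkovski. Pricing asset scheduling flexibility using optimal switching. *Applied Mathematical Finance*, 2008.

J. Chen and N. Jiang. Information-theoretic considerations in batch reinforcement learning. *ICML*, 2019.

K. L. Chung. Probabilistic approach in potential theory to the equilibrium problem. *Annales de l'Institut Fourier*, 1973.

D. J. Foster, A. Krishnamurthy, D. Simchi-Levi, and Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*, 2022.

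D. J. Foster, A. Block, and D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*, 2024.

A. M. Garsia. *Martingale Inequalities: Seminar Notes on Recent Progress*. Benjamin, 1973.

H. Hu, X. Wang, and S. S. Du. Policy-based trajectory clustering in offline reinforcement learning. arXiv:2506.09202, 2025.

M. Hussing, M. Kearns, A. Roth, S. B. Sengupta, and J. Sorrell. Oracle-efficient reinforcement learning for max value ensembles. *NeurIPS*, 2024.

Z. Jia, A. Rakhlin, A. Sekhari, and C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. *COLT*, 2024.

F. A. Longstaff and E. S. Schwartz. Valuing American options by simulation: A simple least-squares approach. *Review of Financial Studies*, 2001.

V. Tkachuk, G. Weisz, and C. Szepesvári. Trajectory data suffices for statistically efficient learning in offline RL with linear $q^\pi$-realizability and concentrability. arXiv:2405.16809, 2024.

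J. N. Tsitsiklis and B. Van Roy. Optimal stopping of Markov processes: Hilbert space theory, approximation algorithms, and an application to pricing high-dimensional financial derivatives. *IEEE Transactions on Automatic Control*, 1999.

S. Xi and T. Xie. Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation. arXiv:2612.22753, 2026.

T. Xie and N. Jiang. Batch value-function approximation with only realizability. *ICML*, 2021.

W. Zhan, B. Huang, A. Huang, N. Jiang, and J. D. Lee. Offline reinforcement learning with realizability and single-policy concentrability. *COLT*, 2022.

Z. Zhou, C. Zhu, R. Zhou, Q. Cui, A. Gupta, and S. S. Du. Free from Bellman completeness: Trajectory stitching via model-based return-conditioned supervised learning. arXiv:2310.19308, 2023.

## A Notations

- $[K]$: the set $\{0,\dots,K-1\}$
- $x_+$: $\max\{x,0\}$
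- $\mathbb E_t$: expectation under $\mathbb P$ given the history up to and including $X_t$
- $\|Z\|$: the $L^2(\mathbb P)$ norm of a random variable $Z$
- $\operatorname{Hel}^2(P,Q)$: $\int(\sqrt{dP}-\sqrt{dQ})^2$
- $\binom H{\le j}$: $\sum_{i\le j}\binom Hi$
- $c$: an absolute constant that may change from line to line

Expectations involving $\hat u$ are over a fresh trajectory, with the dataset held fixed.

## B Proofs

### B.1 Coverage

*Proof of Proposition 1.* (a) Fix $E$. Let $\pi$ draw its first behaviour with probabilities $w_k$ and switch into $E$ at the time $T$ of its first visit to $E^-$. Then $\mathbb P^\pi(T<H)=\operatorname{cap}(E^-)$.

For a pair $x$ at time $t$, let $q(x)$ be the probability that the data chain started at $x$ does not visit $E$ after time $t$. On the event $T<H$ there is exactly one last visit to $E$, at some time $t\ge T$. From time $T$ onwards, $\pi$ follows the data chain. Hence
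$$\operatorname{cap}(E^-)=\sum_t\mathbb E^\pi[\mathbf 1\{T\le t\}\mathbf 1_E(X_t)q(X_t)]\le C\sum_t\mathbb E[\mathbf 1_E(X_t)q(X_t)]=C\operatorname{cap}(E).$$

(b) Let $E_s=\{l:(s,l)\in E\}$. Every credible $l$ has $\hat f(l\mid s)\ge1/(Kb)$, so
$$\mathbf 1_{E^-}(s,k)\le Kb\,\hat f(E_s\mid s)\le2Kb\Big(f(E_s\mid s)+\operatorname{Hel}^2\big(\hat f(\cdot\mid s),f(\cdot\mid s)\big)\Big).$$
Take expectations, sum over $t$, and use $\sum_t\mathbb P(X_t\in E)\le H\operatorname{cap}(E)$. □

**Lemma 6.** *Under Assumption 2, every $\varphi\colon\mathcal X\to[0,1]$ satisfies $\|M\varphi\|_*^2\le\kappa\|\varphi\|_*^2+\zeta$.*

*Proof.* We have $\|\varphi\|_*^2=\int_0^12z\operatorname{cap}(\{\varphi>z\})\,dz$ and $\{M\varphi>z\}=\{\varphi>z\}^-$. Apply Assumption 2 for each $z$. □

### B.2 Properties of the Tests

Fix $j$. In this subsection and the next, $\ell_i=(MU_{j-1}-U_j)_+(X_i)$ and $\Lambda=\sum_i\ell_i$.

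**Lemma 7.** *For every stopping time $\sigma$ with $t<\sigma\le H$,*
$$U_j(X_t)-\mathbb E_t\Big[\sum_{i=t}^{\sigma-1}R_i+MU_{j-1}(X_\sigma)\Big]=\mathbb E_t\Big[\sum_{t<i<\sigma}\ell_i+(U_j-MU_{j-1})_+(X_\sigma)\Big].\tag{7}$$
*In particular, $\mathbb E_tY^{U,v}_{j,t}\le U_j(X_t)$ for every $v$, with equality for $v=U$. Moreover, $\mathbb E\Lambda^q\le q!$ for every integer $q\ge1$.*

*Proof.* Equation (1) reads $U_j(X_i)=\mathbb E_i[R_i+U_j(X_{i+1})+\ell_{i+1}]$. Optional stopping gives
$$U_j(X_t)=\mathbb E_t\Big[\sum_{i=t}^{\sigma-1}R_i+\sum_{t<i\le\sigma}\ell_i+U_j(X_\sigma)\Big].$$
Since $U_j(X_\sigma)+\ell_\sigma=MU_{j-1}(X_\sigma)+(U_j-MU_{j-1})_+(X_\sigma)$, this is (7). Its right side is non-negative, and it vanishes for the switching time of $U$.

Taking $\sigma=H$ gives $\mathbb E_t\sum_{i\ge t}\ell_i\le\ell_t+U_j(X_t)\le1$. Also,
$$\Lambda^q\le q!\sum_{t_1\le\dots\le t_q}\ell_{t_1}\cdots\ell_{t_q}.$$
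Conditioning successively removes the sums over $t_q,\dots,t_1$, each at the cost of a factor at most 1. □

**Lemma 8.** *Let $\varrho=c_0\big(\log(2(r+1)|\mathcal F|/\delta)/n+\eta\big)+\zeta$, where $c_0$ is a large absolute constant. With probability at least $1-\delta$, every test $(\xi,A)$ of $\hat u$ satisfies*
$$\mathbb E\xi\le\tfrac14\|\bar A\|^2+\varrho.\tag{8}$$

*Proof.* There are at most $4(r+1)|\mathcal F|^4$ tests of critics in $\mathcal F$. For each of them $|\xi|\le2\bar A$, so $T=\xi-\bar A^2/8$ satisfies $|T|\le3\bar A\le3$. The triangle and Cauchy–Schwarz inequalities give
$$\|T\|_{L^2(\mathbb Q)}\le\|T\|+3\sqrt\eta,\qquad|\mathbb E_{\mathbb Q}T-\mathbb ET|\le\sqrt\eta\,\big(\|T\|_{L^2(\mathbb Q)}+\|T\|\big).$$

Put $\iota=\log(8(r+1)|\mathcal F|^4/\delta)/n$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$ every test satisfies $|\hat{\mathbb E}T-\mathbb E_{\mathbb Q}T|\le\sqrt{2\iota}\,\|T\|_{L^2(\mathbb Q)}+4\iota$. On this event,
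$$|\hat{\mathbb E}T-\mathbb ET|\le c\|\bar A\|\sqrt{\iota+\eta}+c(\iota+\eta)\le\tfrac18\|\bar A\|^2+\tfrac12\varrho.$$

Weights are adapted and non-decreasing, so Lemma 7 gives $\mathbb E\xi\le0$ for every test of $U$. The objective (5) is therefore at most $\varrho/2$ at $U$, and hence at $\hat u$. Applying the last display to a test of $\hat u$ gives (8). □

We take $c_0$ large enough that $\varrho\ge1/n\ge2^{1-p}$.

**Lemma 9.** *The following hold on every trajectory.*

*(a) The record weight of $(u,v,j)$ satisfies $\langle A,(u_j-v_j)(X)\rangle\ge\bar A^2/2$.*

*(b) Let $A$ be the delay weight of $(u,U,j)$, and let $a=2(p+1)$. For a run $I$, put $h_I=\sum_{i\in I}\ell_i$. Put $D_t=\sum_{i\in I,\,i\ge t}\ell_i$ if $t$ lies in the run $I$, and $D_t=0$ if $t$ lies in no run. Then*
$$\langle A,D\rangle\ge\tfrac12\bar A^2-2^{-p}\Lambda,\qquad\max_Ih_I\le a\bar A+\Lambda\mathbf 1\{\Lambda>a\}.$$

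*Proof.* (a) Whenever $A$ increases, $(u_j-v_j)(X_t)=A_t$. Also $(A_t-A_{t-1})A_t\ge(A_t^2-A_{t-1}^2)/2$. Sum over $t$.

(b) The second inequality follows from $\max_Ih_I\le N_{H-1}\le\Lambda$ and (3).

For the first, we may assume that $N_{H-1}\le a$. If not, reduce $\ell_t$ at the first time $N_t$ exceeds $a$ so that $N_t=a$, and set all later losses to zero. This leaves $A$ unchanged and can only decrease $D$ and $\Lambda$. Thus $A=N/a$.

Fix a run with $h_I>0$, and let $S$ be the sum of $h_{I'}^p$ over earlier runs. Put
$$\psi(x)=(S+x^p)^{1/p},\qquad N_I=\psi(h_I),\qquad\gamma_I=\psi(h_I)-\psi(0).$$
At time $t\in I$, the loss accumulated in the run moves through an interval of values $x$, and $D_t\ge h_I-x$ throughout that interval. Therefore
$$\sum_{t\in I}(N_t-N_{t-1})D_t\ge\int_0^{h_I}(h_I-x)\,d\psi(x)=\int_0^{h_I}(\psi(x)-\psi(0))\,dx\ge\frac{\gamma_Ih_I}{p+1}.$$
The last step uses $\psi(x)-\psi(0)\ge\gamma_I(x/h_I)^p$, which holds because $y\mapsto(S+y)^{1/p}$ is concave.

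Next, $h_I^p=N_I^p-\psi(0)^p\ge N_I^{p-1}\gamma_I$. If $h_I<N_I/2$, this gives $\gamma_IN_I\le2^{1-p}ah_I$. Otherwise $\gamma_Ih_I\ge\gamma_IN_I/2$. In both cases,
$$\gamma_Ih_I\ge\tfrac12\gamma_IN_I-2^{-p}ah_I.$$
As in (a), $\sum_I\gamma_IN_I\ge N_{H-1}^2/2=a^2\bar A^2/2$. Summing over runs gives
$$\langle A,D\rangle\ge\frac{a^2\bar A^2/4-2^{-p}a\Lambda}{a(p+1)}\ge\tfrac12\bar A^2-2^{-p}\Lambda.\qquad\square$$

### B.3 Proof of Theorem 2

Work on the event of Lemma 8 and write $u=\hat u$. Put
$$e_j=u_j-U_j,\qquad Z_j=\max_t|e_j(X_t)|,\qquad Z_j'=\max_tM|e_{j-1}|(X_t),\qquad\epsilon_j=(6\sqrt\kappa)^j\sqrt\varrho.$$
Then $Z_0'=0$, and $|Y^{u,v}_{j,t}-Y^{U,v}_{j,t}|\le Z_j'$ for all $v$ and $t$. Lemma 6 gives $\|Z_j'\|\le\sqrt\kappa\|Z_{j-1}\|+\sqrt\varrho$.

**Step 1: the values are accurate.** Let $A$ be the record weight of $(u,U,j)$. Decompose
$$e_j(X)=(u_j(X)-Y_j^{u,u})+(Y_j^{u,u}-Y_j^{U,u})+(Y_j^{U,u}-U_j(X)).$$
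Pair this with $A$ and take expectations. The first term is a test of $u$, the second is at most $\|\bar A\|\|Z_j'\|$, and the third is non-positive by Lemma 7. By Lemma 9(a) and (8),
$$\tfrac12\|\bar A\|^2\le\tfrac14\|\bar A\|^2+\varrho+\|\bar A\|\|Z_j'\|.$$
Hence $\|\bar A\|\le4\|Z_j'\|+2\sqrt\varrho$.

The same bound holds for the record weight of $(U,u,j)$. To see this, use
$$-e_j(X)=(Y_j^{u,U}-u_j(X))+(Y_j^{U,U}-Y_j^{u,U})+(U_j(X)-Y_j^{U,U}),$$
whose last term has conditional mean zero.

The variable $Z_j$ is the larger of the two terminal weights, so
$$\|Z_j\|\le\sqrt2\,(4\|Z_j'\|+2\sqrt\varrho)\le6\sqrt\kappa\|Z_{j-1}\|+9\sqrt\varrho.$$
Summing the geometric series gives
$$\|Z_j\|\le11\epsilon_j,\qquad\|Z_j'\|\le3\epsilon_j.\tag{9}$$

**Step 2: delayed switches lose little.** Let $A$ be the delay weight of $(u,U,j)$, and let $D$ and $h_I$ be as in Lemma 9(b). This weight increases only at times $t$ that lie in a run. At such a time $Mu_{j-1}\le u_j$, so $\ell_t\le Z_j+Z_j'$.

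The switching time $\sigma$ of $u$ after $t$ is the first time beyond that run. So (7) gives $\mathbb E_t[D_t-\ell_t]\le U_j(X_t)-\mathbb E_tY^{U,u}_{j,t}$. On every trajectory,
$$U_j(X_t)-Y^{U,u}_{j,t}\le u_j(X_t)-Y^{u,u}_{j,t}+Z_j+Z_j'.$$
Combining these facts with (8),
$$\mathbb E\langle A,D\rangle\le\tfrac14\|\bar A\|^2+\varrho+2\|\bar A\|(\|Z_j\|+\|Z_j'\|).$$
By Lemma 9(b) and $\mathbb E\Lambda\le1$, the left side is at least $\|\bar A\|^2/2-\varrho$. With (9), this gives $\|\bar A\|\le c\epsilon_j$.

By Lemma 7,
$$\mathbb E[\Lambda^2\mathbf 1\{\Lambda>a\}]\le\frac{(p+2)!}{(2p+2)^p}\le2^{1-p}\le\varrho.$$
Here we used $3\cdot4\cdots(p+2)\le((p+5)/2)^p\le(p+1)^p$ for $p\ge3$. Lemma 9(b) now shows that $h_j^*=\max_Ih_I$ satisfies
$$\|h_j^*\|\le cp\,\epsilon_j.\tag{10}$$

**Step 3: the policy is near-optimal.** Let $g_j(x)\in[0,1]$ be $U_j(x)$ minus the value of $\pi_u$ when it acts from $x$ with $j$ stitches left. Then $g_0=0$.

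For $j\ge1$, start at $X_t$. The policy follows the data chain until its switching time $\sigma$, and if $\sigma<H$ it moves to a pair $y$ that attains $Mu_{j-1}(X_\sigma)$. Therefore
$$g_j(X_t)=U_j(X_t)-\mathbb E_tY^{U,u}_{j,t}+\mathbb E_t\Big[\mathbf 1\{\sigma<H\}\big(MU_{j-1}(X_\sigma)-U_{j-1}(y)+g_{j-1}(y)\big)\Big].$$
Expand the first difference by (7), and use the following three bounds.

- The times strictly between $t$ and $\sigma$ lie in one run, so their losses sum to at most $h_j^*$.
- At a switch $Mu_{j-1}>u_j$, so $(U_j-MU_{j-1})_+(X_\sigma)\le Z_j+Z_j'$.
- The choice of $y$ gives $MU_{j-1}(X_\sigma)-U_{j-1}(y)\le2Z_j'$.

They yield
$$g_j(X_t)\le\mathbb E_t\Big[h_j^*+Z_j+3Z_j'+\max_iMg_{j-1}(X_i)\Big].$$
The variable in brackets does not depend on $t$. Doob's $L^2$ inequality, Lemma 6, (9) and (10) give
$$\|g_j\|_*\le2\sqrt\kappa\,\|g_{j-1}\|_*+cp\,\epsilon_j.$$
Since $2\sqrt\kappa\,\epsilon_{j-1}=\epsilon_j/3$, we obtain $\|g_r\|_*\le cp\,\epsilon_r$.

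Finally, the label is independent of $s_0$. So $\mathbb E\max_k|\varphi(s_0,k)|\le\|\varphi\|_*/\sqrt w$ for every $\varphi$, and
$$J_r^*-J(\pi_u)\le2\,\mathbb E\max_k|e_r(s_0,k)|+\mathbb E\max_kg_r(s_0,k)\le cp\,\epsilon_r/\sqrt w.$$
This is (6). The last claim follows from $|J_r^*-\mathbb E\max_ku_r(s_0,k)|\le\|Z_r\|/\sqrt w$. □

### B.4 Proof of Corollary 3

Let $\theta^*$ be the true model. Let $\eta_\theta$ be the squared Hellinger distance between the unlabelled laws of $\theta$ and $\theta^*$. The dynamics and rewards cancel in the likelihood ratio, so
$$\mathbb E[L_\theta/L_{\theta^*}]\le1,\qquad\mathbb E\sqrt{L_\theta/L_{\theta^*}}\le e^{-n\eta_\theta/2}.$$
By Markov's inequality and a union bound, with probability at least $1-2\delta$ every $\theta$ satisfies
$$L_\theta/L_{\theta^*}\le|\Theta|/\delta,\qquad\sqrt{L_\theta/L_{\theta^*}}\le e^{-n\eta_\theta/2}|\Theta|/\delta.$$
The first bound shows that $\theta^*$ is kept. The second shows that every kept $\theta$ has $\eta_\theta\le\eta$.

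Condition on the first half of the data and fix a kept $\theta$. The labelled law of model $\theta$ and the law of the relabelled data arise by applying the same posterior kernel to the two unlabelled laws. Their squared Hellinger distance is therefore at most $\eta$. Apply Theorem 2 to each kept model with failure probability $\delta/|\Theta|$.

By Hoeffding's inequality, with probability at least $1-\delta$ every selection score is within $\sqrt{\log(2|\mathcal F||\Theta|/\delta)/(2n)}$ of its mean. Up to the stated error, the score of each kept model then equals both its optimal $r$-stitch return and the return of its greedy policy. The selected model scores at least as well as $\theta^*$, which proves the claim. □

### B.5 Proof of Theorem 4

We build one instance with a hidden bit $\omega\in\{0,1\}$ and later take $d$ copies. Fix an integer $m\ge1$ with $r(2m+1)+2\le H$. Put $\alpha=1/(m+1)$ and $B=C/2-1\ge2$, and let $0<\Delta\le\alpha/2$.

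Set $\Delta_r=\Delta$. For $i=r-1,\dots,0$, define
$$v_{i,m+1}=0,\qquad v_{i,t}=(1-\alpha)\big(\alpha\Delta_{i+1}+(1-\alpha)v_{i,t+1}\big),\qquad\Delta_i=v_{i,1}.\tag{11}$$
Then $0\le v_{i,t}\le\Delta_{i+1}\le\Delta$. Since $(1-\alpha)^m\le1/2$,
$$\Delta_i=\frac{1-\alpha}{2-\alpha}\big(1-(1-\alpha)^{2m}\big)\Delta_{i+1}\ge\Delta_{i+1}/4.$$

**States.** The actions are 0 and 1, and $\beta_k$ always plays $k$. There are levels $0,\dots,r$, and the *key* of level $i$ is $k_i=i\bmod2$. Put $T_i=1+i(2m+1)$.

There is a single decision state $z$ at time 0. All other states are grouped into cells that the learner can see. Each cell has $N(m+1)$ states, where $N$ is large. A hidden subset of $N$ of them have the type *rare*, and the others have the type *common*.

| Cell | Indices | Time |
|---|---|---|
| $\mathrm{entry}(i)$ | $1\le i\le r$ | $0$ |
| $\mathrm{hub}(i,t)$ | $0\le i<r$ and $1\le t\le m+1$; also $(i,t)=(r,1)$ | $T_i+2t-2$ |
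| $\mathrm{port}(i,t)$ | $1\le i\le r$ and $1\le t\le m$ | $T_{i-1}+2t-1$ |
| $\mathrm{gate}(i,\pm)$ | $1\le i\le r$ | $T_i$ |

We also write $\mathrm{port}(i,m+1)$ for $\mathrm{hub}(i,1)$. Finally, there is an absorbing chain of dead cells with no reward.

**Transitions.** A move specifies a cell and a type, and the next state is uniform among the states of that type. The type is common unless stated otherwise. *Mixed* means rare with probability $\alpha$. A move between two cells that skips time steps passes through its own corridor of cells, where actions have no effect and the type is preserved.

1. At $z$, action 0 leads to $\mathrm{hub}(0,1)$, mixed. Action 1 leads to $\mathrm{gate}(1,+)$ with probability $(1+\Delta_0)/2$, and otherwise to $\mathrm{gate}(1,-)$.
2. At $\mathrm{entry}(i)$, the key leads to $\mathrm{port}(i,1)$, mixed.
3. At $\mathrm{port}(i,t)$ with $t\le m$, the key leads to $\mathrm{port}(i,t+1)$ with the same type. The other action leads to $\mathrm{hub}(i-1,t+1)$, rare.
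4. At $\mathrm{hub}(i,t)$ with $i<r$ and $t\le m$, the key causes an *exit* with probability $\alpha$. Without an exit, a rare state moves to $\mathrm{port}(i+1,t)$, common, and a common state moves to $\mathrm{hub}(i,t+1)$, common. An exit leads to $\mathrm{gate}(i+1,+)$ with probability $1/2+\omega b$, and otherwise to $\mathrm{gate}(i+1,-)$. The bias $b$ depends on the type:
$$b_{\rm rare}=\frac{v_{i,t}-(1-\alpha)\Delta_{i+1}}\alpha,\qquad b_{\rm common}=\frac{v_{i,t}-(1-\alpha)v_{i,t+1}}\alpha.$$
5. At $\mathrm{hub}(i,m+1)$, the key leads to a gate of level $i+1$ with a uniform sign. At $\mathrm{gate}(i,\pm)$ with $i<r$, it leads to $\mathrm{gate}(i+1,\pm)$.
6. The key pays 1 at $\mathrm{gate}(r,+)$ and a $\mathrm{Bernoulli}(1/2+\omega\Delta)$ reward at $\mathrm{hub}(r,1)$.

All other rewards are zero, and all unspecified moves lead to the dead chain. Both biases have absolute value at most $\Delta/\alpha\le1/2$, and (11) gives
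$$\alpha b_{\rm rare}+(1-\alpha)b_{\rm common}=0.\tag{12}$$

Put $\mu_i=2^{-r-2}(mB)^{-i}$. The initial distribution gives mass $\mu_0$ to $z$, mass $\mu_i$ to $\mathrm{entry}(i)$, and mass $2^i\mu_0$ to a corridor into each of $\mathrm{gate}(i,+)$ and $\mathrm{gate}(i,-)$. These masses sum to at most 1, and the remainder starts in the dead chain.

We set $\mathcal V=\{k_i\}$ at the hubs, ports and gates of level $i$, and $\mathcal V=\emptyset$ elsewhere.

**Realisability.** At the hubs, ports and gates of level $i$, we claim that $U_j(s,k_i)=V(s)\mathbf 1\{j\ge r-i\}$, where

- $V=1/2+\omega v_{i,t}$ on $\mathrm{hub}(i,t)$, with $v_{r,1}=\Delta$;
- $V=1/2+\omega\Delta_i$ on $\mathrm{port}(i,t)$;
- $V=1$ on $\mathrm{gate}(i,+)$, and $V=0$ on $\mathrm{gate}(i,-)$.

We also claim that the other label has value zero at hubs and gates, and value $(1/2+\omega v_{i-1,t+1})\mathbf 1\{j\ge r-i+1\}$ at $\mathrm{port}(i,t)$.

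Both claims follow by backward induction, and only rule 4 needs a calculation. If $j<r-i$, no reward is reachable. Otherwise it is optimal to switch on reaching $\mathrm{port}(i+1,t)$, because $v_{i,t+1}\le\Delta_{i+1}$. A rare hub state then has value
$$\alpha(1/2+\omega b_{\rm rare})+(1-\alpha)(1/2+\omega\Delta_{i+1})=1/2+\omega v_{i,t}.$$
A common hub state has the same value by the choice of $b_{\rm common}$.

The values on corridors and at time 0 are determined by these. Hence $U$ depends on $\omega$ but not on the hidden subsets. The same induction without constraints shows that $J_r^*$ is the optimal return among all policies. At $z$, the optimal values of actions 0 and 1 are $1/2+\omega\Delta_0$ and $1/2+\Delta_0/2$.

**Concentrability.** In the data, $\beta_{k_i}$ reaches the ports and hubs of level $i$ only from $\mathrm{entry}(i)$, or from $z$ when $i=0$. A rare hub state that does not exit passes through a port of the next level and returns to a rare hub state. Both types exit at the same rate. So under the label $k_i$ the type is mixed at these cells, with total mass $\mu_i/2$ at each port and $(1-\alpha)^{t-1}\mu_i/2$ at $\mathrm{hub}(i,t)$.

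Now fix a stitched policy. It cannot give up the label $k_i$ at level $i$. It therefore uses the other action at a port only when it has just come from a rare hub state of the level below. This has two consequences.

- It reaches the rare part of a level-$i$ port with probability at most $\alpha\mu_i$, and the rare part of $\mathrm{hub}(i,t)$ with probability at most $\alpha\mu_i(1-\alpha)^{t-1}$.
- It reaches the common part of a level-$i$ port only from $\mathrm{entry}(i)$ or after visiting the rare part of $\mathrm{hub}(i-1,1)$. This has probability at most $(1-\alpha)\mu_i+\alpha\mu_{i-1}=(1+B)(1-\alpha)\mu_i$. For the common part of $\mathrm{hub}(i,t)$, including $i=0$, the bound is $(1+B)(1-\alpha)^t\mu_i$.

Arrivals are uniform within each type. So under the key label, the density ratio at ports and hubs is at most $2(1+B)=C$.

The initial mass that can reach a given gate of level $i$ is at most $2\mu_0+\sum_{i'=1}^i2^{i'}\mu_0=2^{i+1}\mu_0$. Its data mass under the key label is at least $2^{i-1}\mu_0$, so the ratio is at most 4. At time 0 the ratio is at most 2.

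No other state–label pair can be entered by a switch, so every other pair inherits the bound $C$ by induction on time.

**Indistinguishability.** Replace each observed state by its cell. By (12), exits in the data have uniform signs. So the law of a cell-level transition depends on $\omega$ only through the reward at $\mathrm{hub}(r,1)$.

When $m=1$, the same is true of a whole cell-level trajectory. The cells visited before $\mathrm{hub}(i,1)$ carry no information about the type, and no trajectory has a second opportunity for a biased exit.

Take $d$ disjoint copies, each with initial mass $1/d$. Give them independent uniform bits $\omega_1,\dots,\omega_d$ and independent uniform hidden subsets. Let $\mathcal F$ consist of the $2^d$ possible critics $U$.

Consider either independent transitions, or trajectories with $m=1$. Changing one bit from 1 to 0 changes the law of the cell-level dataset by a Kullback–Leibler divergence of at most
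$$n\cdot\frac{\mu_r}{2d}\cdot4\Delta^2.$$
If $n\le d/(16\mu_r\Delta^2)$, Pinsker's inequality bounds the total variation distance by $1/4$.

The probability that some state other than a copy of $z$ is drawn twice is at most $(2nH)^2/N$, which is at most $1/8$ for large $N$. Without a repeat, the random hidden subsets make the observed states uniformly random distinct members of their cells, independently of types and bits. The total variation distance between the full datasets is thus at most $1/4+2/8=1/2$.

In each copy, the learner therefore takes the wrong action at $z$ with probability at least $1/4$. Its expected suboptimality is at least
$$\mu_0\Delta_0/8\ge8^{-r}\Delta/32.$$
Choose $\Delta=64\cdot8^r\varepsilon$, which is allowed when $\varepsilon\le8^{-r}/(128(m+1))$. The suboptimality then exceeds $\varepsilon$. So a successful learner needs
$$n>\frac d{16\mu_r\Delta^2}=2^{-14}\,\frac d{\varepsilon^2}\Big(\frac{mB}{32}\Big)^r.$$

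We have $B\ge C/3$. Part (a) follows with $m=1$. For part (b), take $m=\lfloor((H-2)/r-1)/2\rfloor$, which satisfies $m\ge H/(8r)$ and $m+1\le H/r$. □

### B.6 Proof of Proposition 5

Put $\lambda=1/(8H)$ and $\iota=\log(2H|\mathcal F|/\delta)/n$. For critics $u,v$ and indices $j,t$, let $\phi=(u_j-v_j)(X_t)$ and
$$\xi=\phi\cdot\big(u_j(X_t)-R_t-\max\{u_j,Mu_{j-1}\}(X_{t+1})\big).$$
Choose $u\in\mathcal F$ to minimise $\max_{v,j,t}\hat{\mathbb E}[\xi-\lambda\phi^2]$, and return $\pi_u$.

By Bernstein's inequality, with probability at least $1-\delta$ all these averages are within $\lambda\mathbb E\phi^2+cH\iota$ of their means. As in Lemma 8, the selected critic then satisfies $\mathbb E\xi\le2\lambda\mathbb E\phi^2+cH\iota$ for all $v,j,t$.

Put $e_j=u_j-U_j$ and
$$x_{j,t}=\|e_j(X_t)\|,\qquad y_{j,t}=\|\max\{|e_j|,M|e_{j-1}|\}(X_t)\|.$$
Lemma 6, applied to a function supported on time $t$, gives $y_{j,t}^2\le x_{j,t}^2+\kappa x_{j-1,t}^2$. For $v=U$, equation (1) gives
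$$\mathbb E\xi\ge x_{j,t}^2-x_{j,t}y_{j,t+1}\ge\tfrac12(x_{j,t}^2-y_{j,t+1}^2).$$
Hence
$$x_{j,t}^2\le(1+1/H)\big(x_{j,t+1}^2+\kappa x_{j-1,t+1}^2\big)+cH\iota.$$
Unrolling this recursion bounds both $x_{j,t}^2$ and $y_{j,t}^2$ by $cH^2\iota\,\kappa^j\binom H{\le j}$.

Assumption 2, applied to sets at a single time, shows that a switch multiplies a bound on the density relative to the data by at most $\kappa$. A step of the data chain preserves such a bound. Summing over the possible switching times, the law of the pair on arrival at time $t$ with $j$ stitches left has density at most $w^{-1}\binom H{r-j}\kappa^{r-j}$.

The suboptimality of $\pi_u$ is the expected sum of the losses of its decisions, measured by $U$. The initial decision loses at most $2x_{r,0}/\sqrt w$ in expectation. Each later decision loses at most $2\max\{|e_j|,M|e_{j-1}|\}$. So the expected loss at time $t$ is at most
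$$2\Big(\sum_jw^{-1}\tbinom H{r-j}\kappa^{r-j}y_{j,t}^2\Big)^{1/2}.$$
Sum over $t$ and use $\sum_j\binom H{r-j}\binom H{\le j}=\binom{2H}{\le r}\le(2eH/r)^r$. □

## C Related Work

**Realisability and trajectory data.** The closest work is that of Jia et al. (2024). They relate policy evaluation under realisability to concentrability in an aggregated model, and they convert hard instances for transitions into hard instances for trajectories. Our results show that the two data models separate once the number of stitches is bounded. Tkachuk et al. (2024) obtain bounds polynomial in $H$ from trajectories when the value function of every policy is linear. Xi & Xie (2026) show that the number of independent transitions needed is quadratic in the effective horizon even under Bellman completeness. Hiding state types inside large cells, as in Theorem 4, is a technique of Foster et al. (2022) and Jia et al. (2024). The new element in our construction is the rare type that is offered the same switch repeatedly.

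**Heterogeneous datasets and stitching.** The mixture model and the credible sets come from Anonymous (n.d.). Hu et al. (2025) point out that trajectory clusterings can be ambiguous, a case that Corollary 3 allows. Its likelihood argument is standard; see Foster et al. (2024) for its horizon-free use in behaviour cloning. Hussing et al. (2024) learn to follow the best of several policies using online rollouts. Zhou et al. (2023) stitch without Bellman completeness by learning a dynamics model.

**Optimal stopping and proof techniques.** Writing a switching problem as nested stopping problems is classical; see Carmona & Ludkovski (2008). Tsitsiklis & Van Roy (1999) showed that a single stopping problem is stable under linear approximation, and Longstaff & Schwartz (2001) use realised payoffs as targets. Minimax Bellman tests go back to Antos et al. (2008), and Xie & Jiang (2021) build tests from pairs of critics. We also use the last-exit decomposition (Chung, 1973), the energy inequality in Lemma 7 (Garsia, 1973), and the running-maximum device behind pathwise proofs of Doob's inequality (Acciaio et al., 2013).

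## D Limitations

The results concern sample complexity. Computing (5) involves enumerating $\mathcal F$, and we assume exact realisability. Our benchmark switches between behaviours. It does not optimise over individual actions inside a high-density region, as the operator of Anonymous (n.d.) does.

The constants in the bases of the upper and lower bounds differ, and the lower bounds require $\varepsilon$ to be exponentially small in $r$. Theorem 4(b) concerns independently drawn transitions. It does not formally cover an algorithm that receives whole trajectories and chooses to shuffle them.
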